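# A Pairing Proof for Crime Detection via Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pimentel-Alarcón and Solís-Lemus proved the following guarantee for $m$ independent, identically distributed tips about $n+1$ houses. If the probability of naming the criminal's house exceeds that of every other house by at least $\sqrt{(2/m)\log(n/\epsilon)}$, then that house gets the most tips with probability at least $1-\epsilon$. We prove this in a few lines, with the same constants, by pairing tips and using $(1-\delta)(1+\delta)=1-\delta^2$. The only facts quoted are Markov's inequality, the union bound and $1+u\le e^u$. With one more scalar inequality, the argument also gives their extension to independent citizens of unequal accuracy mixed with adversaries, under the original gap condition.

**Keywords.** Plurality vote; crowdsourcing; tail bounds; Markov's inequality; elementary proofs.

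## 1 Introduction

A detective holds a pile of unreliable tips and decides to visit the house that is named most often. Pimentel-Alarcón and Solís-Lemus [1] showed that this rule is likely to succeed when the tips are independent, numerous enough, and slightly biased toward the right house. Their proof is brief because Hoeffding's inequality [2] does the work. How little is needed if that work must be done on the page?

The same question has been studied for multiclass classification [3] and for voting among the answers of a language model [4, 5]. The simplest earlier self-contained proof we know uses Chernoff's method. It computes the moment generating function of a difference of two counts, minimizes it, and then bounds the resulting expression in square roots of probabilities in terms of their gap. See [4, Theorem 2.2] and [5, Appendix E.1].

In this paper a counting observation replaces both the minimization and the conversion. Give each correct tip the weight $1-\delta$, and each tip for a fixed rival the weight $1+\delta$. If the rival ties or wins, every correct tip can be paired with a tip for the rival. Each pair has product $1-\delta^2$, and $m$ tips contain at most $m/2$ pairs.

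These weights are not new. Their product is the wealth of a Kelly bettor [6], and Ota et al. [7] use exactly this product to test sequentially whether a category is the mode. Products of linear factors are also used for confidence and tail bounds in [8, 9]. With only two houses, our argument reduces to the classical bound for a binomial majority. Our contribution is the short derivation for any number of houses. The bounds themselves also follow from [2, Theorem 1].

**Organization of the Paper.** Section 2 recalls the model and the two theorems of [1]. Section 3 contains the proofs, and Section 4 compares them with earlier ones.

## 2 Model and Main Results

There are $n\ge1$ innocent houses $h_1,\dots,h_n$ and one house $h_\star$ that hosts a criminal. Each of $m\ge 1$ tips names one house. Write $N_j$ and $N_\star$ for the numbers of tips naming $h_j$ and $h_\star$. Let $\hat h$ be a house with the most tips, with ties broken in any way. We take $0<\epsilon<1$ throughout, since for $\epsilon\ge1$ there is nothing to prove.

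In the basic model the tips are independent. Each names $h_\star$ with probability $p_\star$ and $h_j$ with probability $p_j$, where $p_1\ge\dots\ge p_n$. The main theorem of [1] is as follows.

**Theorem 1 ([1]).** *In the basic model, $\mathsf P(\hat h=h_\star)\ge1-\epsilon$ whenever*

$$p_\star-p_1\;\ge\;\sqrt{\tfrac2m\log\tfrac n\epsilon}. \tag{1}$$

In other words, a gap $\delta>0$ is detected once there are $2\delta^{-2}\log(n/\epsilon)$ tips.

### 2.1 Geographic dependency

What a citizen notices may depend on where that citizen lives. Suppose now that citizen $i\in\{1,\dots,m\}$ gives one tip, which names $h_\star$ with probability $\mathbf P_{i\star}$ and $h_j$ with probability $\mathbf P_{ij}$. In [1] these probabilities come from a proximity matrix, but their origin plays no role here. Call citizen $i$ *$\gamma$-perceptive* if

$$\mathbf P_{i\star}-\mathbf P_{ij}\ge\gamma\qquad\text{for } j=1,\dots,n.$$

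**Theorem 2 ([1]).** *Suppose that, for some $1\le k\le m$, there are $k$ citizens who tip independently and are $\gamma_k$-perceptive, where*

$$\gamma_k:=\tfrac{m-k}{k}+\sqrt{\tfrac2k\log\tfrac n\epsilon}. \tag{2}$$

*Then $\mathsf P(\hat h=h_\star)\ge1-\epsilon$.*

Nothing is assumed about the other $m-k$ tips. They may be chosen by an adversary who has seen the $k$ perceptive ones.

## 3 Proofs

### Proof of Theorem 1

Let $\delta:=p_\star-p_1$. If $\delta=1$, every tip is correct almost surely, so assume $\delta<1$. Fix $j$ and put

$$W:=(1-\delta)^{N_\star}(1+\delta)^{N_j}.$$

Each tip contributes an independent factor $1-\delta$, $1+\delta$ or $1$, so

$$\mathsf E[W]=(1-\delta p_\star+\delta p_j)^m\le(1-\delta^2)^m. \tag{3}$$

If $N_j\ge N_\star$, then $N_\star\le m/2$, and so

$$W\ge(1-\delta^2)^{N_\star}\ge(1-\delta^2)^{m/2}. \tag{4}$$

Markov's inequality now gives $\mathsf P(N_j\ge N_\star)\le(1-\delta^2)^{m/2}$. Summing over $j$ and using (1),

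$$\mathsf P(\hat h\ne h_\star)\le n(1-\delta^2)^{m/2}\le ne^{-m\delta^2/2}\le\epsilon. \qquad\square$$

### Proof of Theorem 2

Let $\delta:=\sqrt{(2/k)\log(n/\epsilon)}$. A $\gamma_k$-perceptive citizen exists, so $\delta\le\gamma_k\le1$. If $\delta=1$, then $k=m$ and every tip is correct almost surely, so assume $\delta<1$.

Fix $j$ and define $W$ as above. The implication leading to (4) holds for any $m$ tips, so only (3) needs to be replaced. Put $x:=\delta/(1-\delta^2)$. By (2), each of the $k$ perceptive citizens contributes an independent nonnegative factor with mean at most

$$1-\delta\gamma_k=(1-\delta^2)\Big(1-\tfrac{m-k}{k}\,x\Big)\le(1-\delta^2)\,e^{-(m-k)x/k}.$$

Each of the other $m-k$ factors is always at most

$$1+\delta\le(1-\delta^2)^{1/2}\,e^{x},$$

because

$$\tfrac12\log\tfrac{1+\delta}{1-\delta}=\delta+\tfrac{\delta^3}{3}+\tfrac{\delta^5}{5}+\cdots\le\delta+\delta^3+\delta^5+\cdots=x.$$

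When these $m$ bounds are multiplied, the exponentials cancel, leaving

$$\mathsf E[W]\le(1-\delta^2)^{k+(m-k)/2}=(1-\delta^2)^{(m+k)/2}.$$

By (4) and Markov's inequality,

$$\mathsf P(N_j\ge N_\star)\le(1-\delta^2)^{k/2}\le e^{-k\delta^2/2}=\epsilon/n.$$

Summing over $j$ completes the proof. $\square$

## 4 Conclusions and Discussion

Our proof of Theorem 1 shares the union bound, Markov's inequality and the factorization of an expectation with the earlier proofs. We now describe which of their steps it avoids. As before, $\delta=p_\star-p_1$.

**Comparison with Hoeffding's Inequality.** Written out in full, the proof in [1] bounds an exponential by its chord, estimates the logarithm of the resulting mean by a second-order Taylor expansion, and optimizes a parameter. None of these steps occurs above.

There is nevertheless a link. For $\tanh\lambda=\delta$, the chord of $e^{-\lambda z}$ over $[-1,1]$ is $(1-\delta z)/\sqrt{1-\delta^2}$, which is our weight up to scale. The same chord appears in the analysis of boosting [10]. The pairing in (4) lets us use this linear function directly, without passing through the exponential.

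**Comparison with Chernoff's Method.** The route of [4, 5] starts from

$$\mathsf P(N_j\ge N_\star)\le\inf_{\lambda\ge0}\big(1-p_\star-p_j+p_\star e^{-\lambda}+p_je^{\lambda}\big)^m=\big(1-(\sqrt{p_\star}-\sqrt{p_j})^2\big)^m.$$

The infimum is attained at $e^\lambda=\sqrt{p_\star/p_j}$, or in the limit if $p_j=0$. To reach Theorem 1, one must then show that

$$(\sqrt{p_\star}-\sqrt{p_j})^2=\frac{(p_\star-p_j)^2}{(\sqrt{p_\star}+\sqrt{p_j})^2}\ge\frac{(p_\star-p_j)^2}{2(p_\star+p_j)}\ge\frac{\delta^2}{2}.$$

This route computes a finer bound than the theorem needs and then weakens it. The mean of our weight depends on $p_\star$ and $p_j$ only through their difference, so there is nothing to minimize or convert. The only step we add is $N_\star\le m/2$. For the same reason, one weight serves all the citizens in Theorem 2, whereas the minimizer above changes with the distribution of the tip.

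**Sharpness.** The shorter argument gives the best exponential rate that can be stated in terms of the gap alone. Take $n=1$, $m$ even and $p_\star=(1+\delta)/2$, with $0<\delta<1$. The middle binomial coefficient is the largest of $m+1$ coefficients that sum to $2^m$, so

$$\mathsf P(N_1=N_\star)=\binom{m}{m/2}2^{-m}(1-\delta^2)^{m/2}\ge\frac{(1-\delta^2)^{m/2}}{m+1}.$$

Hence the base $\sqrt{1-\delta^2}$ in our bound on $\mathsf P(N_j\ge N_\star)$ cannot be lowered.

## References

1. Pimentel-Alarcón DL, Solís-Lemus CR. Crime detection via crowdsourcing.
2. Hoeffding W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*. 58(301):13–30.
3. Aeeneh S, Zlatanov N, Yu J. 2023. New bounds on the accuracy of majority voting for multi-class classification. arXiv:2309.09564.
4. Cordero-Encinar P, Duncan AB. 2025. Certified self-consistency: Statistical guarantees and test-time training for reliable reasoning in LLMs. arXiv:2510.17472.
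5. Li X, Long J. 2026. Anytime-valid PAC-Bayes certificates for adaptive test-time scaling. arXiv:2611.21241.
6. Kelly JL. 1956. A new interpretation of information rate. *Bell System Technical Journal*. 35(4):917–926.
7. Ota H, Iwase N, Ichihara Y, Komiyama J, Imaizumi M. 2026. CITE: Anytime-valid statistical inference in LLM self-consistency. arXiv:2605.05873.
8. Waudby-Smith I, Ramdas A. 2020. Estimating means of bounded random variables by betting. arXiv:2010.09686.
9. Moucer C, Taylor A, Bach F. 2024. Constructive approaches to concentration inequalities with independent random variables. arXiv:2408.16480.
10. Schapire RE, Singer Y. 1999. Improved boosting algorithms using confidence-rated predictions. *Machine Learning*. 37(3):297–336.
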